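# Which Families of Elements Are Exceptional?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a uniformly convex and uniformly smooth Banach space, a quasimonotone variational inequality has at most one exceptional element on each sphere about the reference point. We ask which curves these elements can trace. We give necessary and sufficient conditions for quasimonotone maps, for monotone maps and, on compact ranges of radii, for pseudomonotone maps. In $L^p$, $1<p<\infty$, we show that every compact arc of the exceptional family of a monotone map is the regularization path of a convex function. For the whole family this requires one further condition at infinity, and for a suitable norm on the plane it fails even locally. In infinite-dimensional $L^p$, the largest Hausdorff dimension of an exceptional family is $\max\{2,p\}$ for quasimonotone maps and $\max\{1,p/2\}$ for monotone maps.

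**Key Words.** Variational inequalities, exceptional families of elements, quasimonotone maps, regularization paths, Hausdorff dimension.

## 1 Introduction

Exceptional families of elements are obstructions to solvability. Under suitable assumptions, a variational inequality problem (VIP) without solutions has such a family, and existence theorems follow by ruling the family out. Bianchi, Hadjisavvas, and Schaible (Ref. 1) defined these families in normed spaces by means of the duality map, and proved the alternative for quasimonotone maps under a very weak continuity assumption.

Their construction produces one element on each sphere, independently of the others. We ask how these elements fit together. *Given one point on each sphere, when are these points the exceptional family of some problem, and what do they reveal about the map?*

In a Hilbert space the answer for a compact range of radii is as follows. Points $x_r$ with $\|x_r\|=r$ are exceptional for some quasimonotone map exactly when
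$$\|x_s-x_r\|^2\le s^2-r^2\qquad(r<s).$$
Pseudomonotone maps correspond to strict inequality. Monotone maps correspond to strict inequality together with membership of $r\mapsto x_r$ in the Sobolev space $H^1$. Subdifferentials of convex functions give exactly the same arcs as monotone maps. Thus no compact arc can show that a monotone map lacks a potential. This last fact remains true in $L^p$, $1<p<\infty$, but it depends on the norm and can fail in a normed plane.

Section 2 recalls the definitions and the related work. Section 3 contains the characterizations and the counterexample. In Section 4 we specialize to Hilbert spaces and find how irregular an exceptional family in $L^p$ can be.

## 2 Background

Throughout, $X$ is a real uniformly convex and uniformly smooth Banach space. Its duality map $J$ is then single-valued and norm continuous. For a closed convex set $K\subseteq X$ and a map $T:K\rightrightarrows X^*$, the problem is
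$$\text{find }x\in K\text{ such that }0\in T(x)+N_K(x),\tag{VIP}$$
where $N_K$ is the normal cone. We place the reference point at the origin, which costs only a translation.

**Definition 2.1** A point $x\in K\setminus\{0\}$ is an *exceptional element* of $(K,T)$ if
$$0\in T(x)+\mathbb R_{++}J(x)+N_K(x).$$

An exceptional family in the sense of Ref. 1 is a family of such elements whose norms tend to infinity. The notion goes back to Smith (Ref. 2). Versions for complementarity problems and for VIP in Euclidean or Hilbert spaces appear in Refs. 3–5.

We use four classes of maps. Let $x^*\in T(x)$ and $y^*\in T(y)$ be arbitrary. The map $T$ is

- *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$;
- *pseudomonotone* if $\langle x^*,y-x\rangle\ge0$ implies $\langle y^*,y-x\rangle\ge0$;
- *monotone* if $\langle y^*-x^*,y-x\rangle\ge0$;
- a *subgradient map* if $T\subseteq\partial g$ for some convex function $g:K\to\mathbb R$.

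Each class contains the next one. The following result is Corollary 4.1 of Ref. 1, combined with the proof of Theorem 3.1 there. It rests on the existence theorem of Ref. 6.

**Theorem 2.1** Let $K$ be unbounded, closed and convex. Let $T$ be quasimonotone and upper sign-continuous, with nonempty weakly compact convex values. If VIP has no solution, then $(K,T)$ has an exceptional element of norm $r$ for every $r>\operatorname{dist}(0,K)$.

About upper sign-continuity we need only that it follows from norm-to-weak upper semicontinuity.

When $T=\partial g$, the exceptional elements minimize $g+\frac\mu2\|\cdot\|^2$ for $\mu>0$, so they form the Tikhonov regularization path of $g$. The closest earlier results concern particular paths of this kind in Euclidean space. Torralba (Ref. 7) built a bounded path of infinite length, and Bolte and Pauwels (Ref. 8) obtained one with $g$ of class $C^k$. In these examples the length accumulates as $\mu\to0$. Ji, Dudík, Schapire, and Telgarsky (Ref. 9) showed that an unbounded path need not converge in direction. An inverse problem for a different object, the gradient flow, was studied by Durand-Cartagena and Lemenant (Ref. 10). They realize sufficiently smooth strongly self-contracted curves as gradient trajectories of convex functions. We know of no earlier characterization of exceptional families or of regularization paths.

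Two of our devices are classical. Recovering a convex function from levels and multipliers, as an envelope of affine functions, is Afriat's method (Ref. 11). Obtaining a quasimonotone map from normals to nested convex sets is standard in quasiconvex analysis (Ref. 12). We also use the following three facts.

**(F1)** The modulus of convexity of $L^p$, $1<p<\infty$, satisfies $\delta_X(\varepsilon)\ge c\,\varepsilon^{\max\{2,p\}}$ (Ref. 13).

**(F2)** Let $B^*$ be the closed unit ball of $X^*$, and let $G\subseteq X\times B^*$ be monotone. For every $y\in X$ there is $y^*\in B^*$ such that $G\cup\{(y,y^*)\}$ is monotone (Debrunner and Flor, Ref. 14).

**(F3)** For $v\in L^2(\mathbb R)$, let $v^\sharp(t)$ be the supremum of the averages of $|v|$ over the compact intervals containing $t$. Then $v^\sharp\in L^2(\mathbb R)$ (the Hardy–Littlewood maximal theorem, Ref. 15).

## 3 Main Results

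We first check that one may speak of *the* exceptional family of a quasimonotone problem.

**Lemma 3.1** If $T$ is quasimonotone, then $(K,T)$ has at most one exceptional element of each norm.

**Proof.** Let $x\ne y$ be exceptional elements of equal norm. Strict convexity gives $\langle Jx,y-x\rangle<0$. Hence Definition 2.1 yields $x^*\in T(x)$ with $\langle x^*,y-x\rangle>0$. By symmetry, some $y^*\in T(y)$ has $\langle y^*,x-y\rangle>0$. This contradicts quasimonotonicity. ■

**Definition 3.1** Let $I=[\rho,\infty)$ or $I=[\rho,R]$, where $0<\rho<R$. A *radial family* is a family $\{x_r\}_{r\in I}$ with $\|x_r\|=r$. It is called *full* in the first case and an *arc* in the second.

The family is of *type* Q, P, M or S if all its members are exceptional elements of one pair $(K,T)$ in which $T$ is, respectively, quasimonotone, pseudomonotone, monotone or a subgradient map.

A *model* of the family is a norm-to-weak upper semicontinuous map $T:X\rightrightarrows X^*$ with nonempty weakly compact convex values, such that $0\notin T(X)$ and every $x_r$ is an exceptional element of $(X,T)$.

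The types involve no continuity assumption on the map or on the family. A quasimonotone model, on the other hand, satisfies all the hypotheses of Theorem 2.1 with $K=X$. By Lemma 3.1, the $x_r$ are its only exceptional elements with norm in $I$.

For a radial family put
$$u_r=x_r/r,\qquad f_r=J(u_r),\qquad d(r,s)=1-\langle f_r,u_s\rangle,$$
$$D(r,s)=d(r,s)+d(s,r)=\langle f_s-f_r,u_s-u_r\rangle .$$
For $r\le s$ put
$$\begin{aligned}a(r,s)&=\langle f_r,x_s-x_r\rangle=(s-r)-s\,d(r,s),\\ b(r,s)&=\langle f_s,x_s-x_r\rangle=(s-r)+r\,d(s,r).\end{aligned}$$
We omit the arguments when they are $(r,s)$. Since $d\ge0$ and $\|f_s\|=1$,
$$a\le s-r\le b\le 2s,\qquad rD\le b-a\le sD.\tag{1}$$
Also $2-d(r,s)\le\|u_r+u_s\|$, and therefore
$$2\delta_X(\|u_s-u_r\|)\le d(r,s).\tag{2}$$

Consider the following conditions. The third is used only for full families, and the fourth only together with (C1).

**(C0)** $a(r,s)\ge0$ whenever $r<s$.

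**(C1)** $a(r,s)>0$ whenever $r<s$.

**(C2)** $\alpha(R):=\inf\{a(r,s):\rho\le r\le R,\ s\ge r+1\}>0$ for every $R\ge\rho$.

**(C3)** For every $R\in I$,
$$\Phi(R):=\sup\sum_i\log\frac{b(r_{i-1},r_i)}{a(r_{i-1},r_i)}<\infty,$$
where the supremum runs over the finite partitions of $[\rho,R]$, and $\Phi(\rho)=0$.

Condition (C0) says that $d(r,s)\le(s-r)/s$. By (2), it makes $u_r$ norm continuous in $r$. Hence $f_r$, $a$ and $b$ are continuous too.

**Lemma 3.2** For any radial family:

(i) Type Q implies (C0), type P implies (C1), and type M implies (C1) and (C3).

(ii) Type S implies
$$\int_\rho^s\frac{d(r,s)}{(s-r)^2}\,dr<\infty\qquad\text{for every }s\in I,\tag{3}$$
and it implies (C2) if the family is full.

**Proof.** Choose $x_r^*\in T(x_r)$ and $m_r>0$ with $\langle x_r^*+m_rf_r,y-x_r\rangle\ge0$ for all $y\in K$. For $r<s$ this gives
$$\langle x_r^*,x_s-x_r\rangle\ge-m_ra,\qquad\langle x_s^*,x_s-x_r\rangle\le-m_sb<0.\tag{4}$$

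(i) By (4), $a<0$ contradicts quasimonotonicity, and $a\le0$ contradicts pseudomonotonicity. If $T$ is monotone, (4) gives $m_sb\le m_ra$. Thus $a>0$, the function $m$ is nonincreasing, and $\Phi(R)\le\log(m_\rho/m_R)$.

(ii) If $T\subseteq\partial g$, then (4) gives
$$m_s(s-r)\le m_sb\le g(x_r)-g(x_s)\le m_ra .$$
Summing the lower bound over fine partitions of $[r,s]$, we obtain
$$\int_r^sm_t\,dt\le m_r\,a(r,s).\tag{5}$$
For a full family this yields $\alpha(R)\ge m_{R+1}/m_\rho>0$.

Now fix $s>\rho$ and put $A(r)=(s-r)^{-1}\int_r^sm_t\,dt$. This function is bounded and locally Lipschitz on $[\rho,s)$. By (5), for almost every $r$,
$$-A'(r)=\frac{m_r-A(r)}{s-r}\ge\frac{m_r\,s\,d(r,s)}{(s-r)^2}\ge m_s\,s\,\frac{d(r,s)}{(s-r)^2}.$$
Integration proves (3). ■

Our first theorem gives converses to part (i).

**Theorem 3.1** Let $\{x_r\}$ be a full radial family in $X$.

(i) It is of type Q if and only if (C0) holds. It then has a quasimonotone model.

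(ii) If (C1) and (C2) hold, it has a pseudomonotone model.

(iii) It is of type M if and only if (C1) and (C3) hold. It then has a monotone model.

**Proof.** Necessity is contained in Lemma 3.2. We construct the models for (i) and (ii) together.

*Step 1: an auxiliary function.* Let $\Delta=\{(s,t):\rho\le s\le t\}$. We need a continuous function $\varepsilon$ on $\Delta$ with $0\le\varepsilon\le a$, nondecreasing in $t$ in case (i) and strictly increasing in $t$ in case (ii). In case (i) take $\varepsilon=0$. In case (ii) put
$$\kappa(s,t)=\inf_{(s',t')\in\Delta}\big\{a(s',t')+|s-s'|+\max\{t-t',0\}\big\}.$$
This function is Lipschitz and nondecreasing in $t$, and $0\le\kappa\le a$.

It is positive when $\eta:=(t-s)/3>0$. Indeed, the expression in braces is at least $\eta$ unless $s'\le s+\eta$ and $t'-s'\ge\eta$. On such pairs $a$ has a positive lower bound, by (C2) when $t'-s'\ge1$, and by (C1) and compactness otherwise. So we may take $\varepsilon(s,t)=(1-e^{s-t})\kappa(s,t)$.

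In both cases extend $\varepsilon$ continuously to
$$\Delta'=\{(s,t)\in\mathbb R^2:\rho\le s\le\max\{\rho,t\}\}$$
by setting $\varepsilon(\rho,t)=t-\rho$ for $t<\rho$.

*Step 2: the map.* Put $h_s(y)=\langle f_s,y-x_s\rangle=\langle f_s,y\rangle-s$, and define
$$F(t,y)=\max\{\varepsilon(s,t)-h_s(y):(s,t)\in\Delta'\}.$$
The function $F$ is continuous. For $t<-\|y\|$ it equals $t-\langle f_\rho,y\rangle<0$. For $t>\max\{\rho,\|y\|\}$ it is positive, as the choice $s=t$ shows. Hence the sets
$$V(y)=\{(s,t)\in\Delta':F(t,y)=0,\ h_s(y)=\varepsilon(s,t)\}$$
are nonempty, and $V$ is locally bounded with closed graph. Define
$$T(y)=\overline{\operatorname{co}}\,\{-f_s:(s,t)\in V(y)\}.$$
Since $f_s$ is norm continuous, $T$ has norm compact convex values and is norm-to-norm upper semicontinuous.

We have $h_s(x_r)=a(s,r)\ge\varepsilon(s,r)$ for $s\le r$, with equality at $s=r$. Thus $(r,r)\in V(x_r)$ and $-f_r\in T(x_r)$, so $x_r$ is exceptional.

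Given $y$, let $R=\max\{\rho,\|y\|\}$. Every $(s,t)\in V(y)$ has $s\le R$, and so $\langle f_s,x_R\rangle\ge s\ge\rho$. Therefore $0\notin T(y)$, and $T$ is a model.

*Step 3: generalized monotonicity.* Let $(s,t)\in V(y)$ and $(s',t')\in V(y')$, with $t\le t'$. Then $(s,t')\in\Delta'$ and $F(t',y')=0$, so $h_s(y')\ge\varepsilon(s,t')$. Consequently
$$\langle f_s,y'-y\rangle\ge\varepsilon(s,t')-\varepsilon(s,t)\ge0.\tag{6}$$

If $T$ were not quasimonotone, there would be $y,y'$, $(s,t)\in V(y)$ and $(s',t')\in V(y')$ with
$$\langle f_s,y'-y\rangle<0,\qquad\langle f_{s'},y-y'\rangle<0 .$$
By (6), the first inequality excludes $t\le t'$ and the second excludes $t'\le t$. This proves (i).

In case (ii), a failure of pseudomonotonicity would give the same two inequalities with "$\le0$" in the first; here we use the compactness of $V(y)$. The second inequality forces $t<t'$. Then (6) gives $\langle f_s,y'-y\rangle>0$, a contradiction. This proves (ii).

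*Step 4: the monotone case.* Put $m_r=e^{-\Phi(r)}\in(0,1]$. For $r<s$ we have $\Phi(s)\ge\Phi(r)+\log(b/a)$, that is, $m_ra-m_sb\ge0$. This says that the set $\{(x_r,-m_rf_r):r\in I\}$ is monotone.

By Zorn's lemma it lies in a set $G$ that is maximal among the monotone subsets of $X\times B^*$. Let $T$ be the map with graph $G$. Its values are nonempty by (F2). By maximality,
$$T(y)=\{y^*\in B^*:\langle y^*-x^*,y-x\rangle\ge0\text{ for all }(x,x^*)\in G\}.$$
Thus the values are convex, and $G$ is closed in the product of the norm and weak topologies. Since $B^*$ is weakly compact, $T$ is norm-to-weak upper semicontinuous with weakly compact values.

Finally, $0\in T(y)$ would imply $\langle f_r,y-x_r\rangle\ge0$, hence $\|y\|\ge r$, for every $r\ge\rho$. So $T$ is a model. ■

We now let $X=L^p$, over any measure space, with $1<p<\infty$. The Mazur map $\Psi(u)=|u|^{p/2}\operatorname{sgn}u$ is a homeomorphism of the unit sphere of $L^p$ onto that of $L^2$. Put $z_r=\Psi(u_r)$. There is a constant $C_p$ such that
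$$C_p^{-1}\|z_s-z_r\|_2^2\le D(r,s)\le C_p\|z_s-z_r\|_2^2.\tag{7}$$

This follows by integrating a well-known pointwise estimate. Write $\xi^{[\beta]}=|\xi|^\beta\operatorname{sgn}\xi$, so that $f_r=u_r^{[p-1]}$. We must bound
$$\frac{(\xi^{[p-1]}-\zeta^{[p-1]})(\xi-\zeta)}{(\xi^{[p/2]}-\zeta^{[p/2]})^2}$$
above and below. By symmetry and homogeneity we may take $\xi=1$ and $-1\le\zeta<1$. There the quotient is continuous and positive, and it tends to $4(p-1)/p^2$ as $\zeta\to1$.

In $L^p$, condition (C3) turns into a Sobolev condition:

**(C4)** The curve $r\mapsto z_r$ belongs to $H^1([\rho,R];L^2)$ for every $R\in I$, $R>\rho$.

**Lemma 3.3** Let a radial family in $L^p$ satisfy (C1). Then (C3) and (C4) are equivalent. If they hold and $v(t)=\|z_t'\|_2$, then for every $R\in I$ there is a constant $C(R)$ such that
$$\frac{b-a}{a}\le\frac{C(R)}{s-r}\Big(\int_r^sv\Big)^2\qquad(\rho\le r<s\le R).\tag{8}$$

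**Proof.** Assume (C3), and let $\rho\le r<s\le R$. Then $b\le e^{\Phi(R)}a\le e^{\Phi(R)}(s-r)$. By (1) and (7),
$$\log\frac ba\ge\frac{b-a}b\ge\frac{\rho\,e^{-\Phi(R)}}{C_p}\cdot\frac{\|z_s-z_r\|_2^2}{s-r}.$$
Hence the piecewise affine interpolants of $z$ over the partitions of $[\rho,R]$ are bounded in $H^1$. They converge uniformly to $z$ as the mesh tends to zero. This proves (C4).

Conversely, assume (C4). By (1), (7) and the Cauchy–Schwarz inequality,
$$b-a\le RC_p\Big(\int_r^sv\Big)^2\le RC_p\,(s-r)\int_r^sv^2 .$$
Since $b\ge s-r$ and $v^2$ is integrable, we get $a\ge(s-r)/2$ whenever $s-r$ is below some positive threshold. On the remaining pairs in $[\rho,R]$, the function $a$ has a positive lower bound by compactness. Thus $(s-r)/a$ is bounded, and (8) follows. Finally,
$$\log\frac ba\le\frac{b-a}a\le C(R)\int_r^sv^2,$$
which gives (C3). ■

A monotone model needs only a multiplier $m$ that decreases enough over each interval. For a convex potential it also matters where in the interval the decrease takes place. The maximal function provides a rate of decrease that is large enough at every point of every interval. This leads to our central result.

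**Theorem 3.2** Let $\{x_r\}$ be a full radial family in $L^p$, $1<p<\infty$.

(i) It is of type M if and only if (C1) and (C4) hold.

(ii) It is of type S if and only if (C1), (C4) and (C2) hold. In that case there is a 1-Lipschitz convex function $g:X\to\mathbb R$ such that $\partial g$ is a model, and each $x_r$ is the unique minimizer of $g$ on the closed ball of radius $r$.

**Proof.** Part (i) and the necessity in (ii) follow from Theorem 3.1 and Lemmas 3.2 and 3.3. Assume (C1), (C4) and (C2).

For an integer $N>\rho$, let $v_N$ equal $v$ on $[\rho,N]$ and $0$ elsewhere. For $t\ge\rho$ put $N(t)=\lceil t\rceil+1$ and
$$w(t)=2\,C(N(t))\,v_{N(t)}^\sharp(t)^2+\frac1{\alpha(t)}+4(t+1).$$
The function $\alpha$ is positive and nonincreasing. Together with (F3), this shows that $w$ is locally integrable. Define
$$m_t=\exp\Big(-\int_\rho^tw\Big)\in(0,1].$$
We claim that
$$m_s\,b(r,s)\le\int_r^sm_t\,dt\le m_r\,a(r,s)\qquad(r<s).\tag{9}$$

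Write $\ell=s-r$, and suppose first that $\ell\le1$. For $t\in[r,s]$ we have $[r,s]\subseteq[\rho,N(t)]$. Hence (8) gives
$$w(t)\ge2\,C(N(t))\Big(\frac1\ell\int_r^sv\Big)^2\ge\lambda:=\frac{2(b-a)}{a\ell}.$$
Note that $1+\lambda\ell/2=b/a$. Using $e^{\lambda\tau}\ge(1+\lambda\tau/2)^2$ and $\ell\le b$, we obtain
$$\int_r^s\frac{m_t}{m_r}\,dt\le\int_0^\ell e^{-\lambda\tau}d\tau\le\frac{\ell}{1+\lambda\ell/2}=\frac{\ell a}b\le a .$$
Using $e^{\lambda\tau}\ge1+\lambda\tau$ and $\ell\ge a$, we obtain
$$\int_r^s\frac{m_t}{m_s}\,dt\ge\int_0^\ell e^{\lambda\tau}d\tau\ge\ell\Big(1+\frac{\lambda\ell}2\Big)=\frac{\ell b}a\ge b .$$

Suppose next that $\ell>1$. Since $w\ge1/\alpha(r)$ on $[r,\infty)$,
$$\int_r^sm_t\,dt\le m_r\,\alpha(r)\le m_r\,a .$$
Since $w\ge4s$ on $[s-1,s]$,
$$\int_r^sm_t\,dt\ge m_s\int_0^1e^{4s\tau}d\tau\ge m_s(1+2s)\ge m_s\,b .$$
This proves (9).

Put $\gamma_r=\int_r^\infty m_t\,dt$, which is finite, and define
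$$L_r(y)=\gamma_r-m_r\langle f_r,y-x_r\rangle,\qquad g=\sup_{r\ge\rho}L_r .$$
For $r<s$, the right inequality in (9) says that $L_r(x_s)\le\gamma_s$. The left one says that $L_s(x_r)\le\gamma_r$. Hence $g(x_r)=\gamma_r=L_r(x_r)$ for all $r$.

It follows that $g$ is finite, convex and 1-Lipschitz, and that $-m_rf_r\in\partial g(x_r)$. The map $\partial g$ has the required values and continuity. It has no zero, by the last argument in the proof of Theorem 3.1. Finally, if $\|y\|\le r$ and $y\ne x_r$, strict convexity of the norm gives $g(y)\ge L_r(y)>\gamma_r$. ■

For arcs the condition at infinity disappears.

**Corollary 3.1** An arc in $X$ is of type Q if and only if (C0) holds, and of type P if and only if (C1) holds. For an arc in $L^p$, $1<p<\infty$, the following are equivalent:

(i) it is of type M;

(ii) it is of type S;

(iii) it satisfies (C1) and (C4).

In each case the arc has a model in the corresponding class.

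**Proof.** Necessity follows from Lemmas 3.2 and 3.3. For sufficiency, extend the arc by $x_r=r\,u_R$ for $r>R$. Then $a(r,s)=s-r$ for $R\le r<s$, and
$$a(r,s)=\frac sR\,a(r,R)+\frac rR\,(s-R)\qquad(r\le R<s).$$
So the extension preserves (C0) and (C1), and it clearly preserves (C4).

Under (C1) the extension also satisfies (C2). Indeed, let $s\ge r+1$. If $r\ge R$, then $a\ge1$. If $r\le R$ and $s\ge R+1$, then $a\ge\rho/R$. The remaining pairs lie in a compact set on which $a>0$. Now apply Theorems 3.1 and 3.2. ■

For full families, types M and S differ even in the Euclidean plane.

**Example 3.1** Let $\eta(\tau)=\tau/(1+\tau^2)$ and $c(\tau)=(1+\eta(\tau),\tau)$ for $\tau\ge0$. Since $0\le\eta\le1/2$, for $\sigma<\tau$ we have
$$\frac{\langle c(\sigma),c(\tau)-c(\sigma)\rangle}{\tau-\sigma}=\sigma+\frac{(1+\eta(\sigma))(1-\sigma\tau)}{(1+\sigma^2)(1+\tau^2)}\ge\frac\sigma4+\frac1{(1+\sigma^2)(1+\tau^2)}.$$
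Letting $\tau\downarrow\sigma$ shows that $\|c\|$ has a positive derivative. Parametrized by its norm, $c$ is therefore a smooth full family on $[1,\infty)$ satisfying (C1). So it is of type M. However, $a(1,\|c(\tau)\|)=\eta(\tau)\to0$ as $\tau\to\infty$. Thus (C2) fails, and the family is not of type S.

The example also shows that (C2) is not necessary for type P. We leave open whether (C1) alone suffices for a *full* family to be of type P.

The agreement of types M and S on arcs is a property of the norm. The next construction is suggested by the failure of the maximal theorem for integrable functions outside $L\log L$ (Ref. 16).

**Theorem 3.3** There is a uniformly convex and uniformly smooth norm on $\mathbb R^2$, and a full radial family of type M satisfying (C2), no subarc of which is of type S.

**Proof.** *The norm.* Let $k_0(\delta)=1/(\delta\log^2\delta)$ for $0<\delta<1/2$, and $k_0=0$ elsewhere. Then $\int_0^\delta k_0=1/\log(1/\delta)$ for $0<\delta<1/2$. Choose a dense sequence $(\varphi_n)_{n\ge1}$ in $(0,\pi)$, and put
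$$k(\theta)=1+\sum_{n\ge1}\sum_{j\in\mathbb Z}2^{-n}k_0(\varphi_n+j\pi-\theta).$$
This function is $\pi$-periodic, and $\Lambda:=\int_0^\pi k$ is finite. Put $\nu(\theta)=(\cos\theta,\sin\theta)$ and
$$\omega(\theta)=\frac12\int_{\theta-\pi}^\theta k(\sigma)\,\nu'(\sigma)\,d\sigma .$$
Then $\omega(\theta+\pi)=-\omega(\theta)$, and $\omega'=k\nu'$ almost everywhere. Moreover,
$$h(\theta):=\langle\nu(\theta),\omega(\theta)\rangle=\frac12\int_{\theta-\pi}^\theta k(\sigma)\sin(\theta-\sigma)\,d\sigma\in[1,\Lambda/2],$$
and
$$\langle\nu(\theta),\omega(\theta)-\omega(\varphi)\rangle=\int_\theta^\varphi k(\sigma)\sin(\sigma-\theta)\,d\sigma>0\qquad(0<|\varphi-\theta|\le\pi).\tag{10}$$

Let $B$ be the convex hull of $\omega(\mathbb R)$. It is a symmetric convex body. By (10), $\omega(\theta)$ is its only point with outer normal $\nu(\theta)$, and different unit normals give different points. So $B$ is the unit ball of a strictly convex and smooth norm. In finite dimensions both properties are uniform. For this norm, $J(\omega(\theta))=\nu(\theta)/h(\theta)$.

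*The family is of type M.* For $r\ge1$ put
$$\theta_r=\frac1{2\Lambda}\Big(1-\frac1r\Big),\qquad x_r=r\,\omega(\theta_r).$$
For $r<s$ write $\Lambda_{r,s}=\int_{\theta_r}^{\theta_s}k\le\Lambda$. By (10), both $d(r,s)$ and $d(s,r)$ are at most $(\theta_s-\theta_r)\Lambda_{r,s}$. Also $s(\theta_s-\theta_r)\le(s-r)/(2\Lambda)$. Therefore
$$a\ge\frac{s-r}2,\qquad b-a\le sD\le(s-r)\frac{\Lambda_{r,s}}\Lambda .$$
So (C1) and (C2) hold. Furthermore, $\log(b/a)\le2\Lambda_{r,s}/\Lambda$, which gives $\Phi\le2$. By Theorem 3.1, the family is of type M.

*No subarc is of type S.* The parameter interval of any subarc has an interior point $s$ with $\theta_s=\varphi_n$ for some $n$. For $r<s$ put $\delta=\theta_s-\theta_r$. Keeping in (10) only the integral over $[\theta_s-\delta/2,\theta_s]$, we get
$$d(r,s)\ge\frac{2^{1-n}}{\Lambda}\cdot\frac{\sin(\delta/2)}{\log(2/\delta)} .$$
As $r\uparrow s$, the quantity $\delta$ is comparable to $s-r$. Hence the integral in (3) diverges at $s$, and Lemma 3.2 excludes type S. ■

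## 4 Applications

In a Hilbert space, $\Psi$ is the identity and $2r\,a(r,s)=s^2-r^2-\|x_s-x_r\|^2$. So Corollary 3.1 takes the form announced in the introduction.

**Corollary 4.1** An arc $\{x_r\}_{\rho\le r\le R}$ in a Hilbert space is

(i) of type Q if and only if $\|x_s-x_r\|^2\le s^2-r^2$ for all $r<s$;

(ii) of type P if and only if all these inequalities are strict;

(iii) of type M, or equivalently of type S, if and only if they are strict and $r\mapsto x_r$ belongs to $H^1$.

For instance, the indicator functions $x_r=\mathbf 1_{[0,r^2]}$ in $L^2(0,\infty)$ give equality in (i) for all $r<s$. Their increments over disjoint intervals are orthogonal. They form an exceptional family of a quasimonotone problem, but of no pseudomonotone problem.

Because the characterizations work in both directions, they also give the exact limits of irregularity. Below, $\dim$ is the Hausdorff dimension of the set of members of a family.

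**Theorem 4.1** Let $X=L^p$, $1<p<\infty$, and let $q=\max\{2,p\}$.

(i) A family of type Q is locally Hölder continuous with exponent $1/q$, and has $\dim\le q$.

(ii) A family of type M has locally finite $q/2$-variation, and has $\dim\le q/2$. In particular, it is locally rectifiable if $p\le2$.

(iii) If $X$ is infinite-dimensional, there is an arc of type P with $\dim=q$ and an arc of type S with $\dim=q/2$.

**Proof.** (i) By (C0), (2) and (F1), we have $\|u_s-u_r\|^q\le C(s-r)/s$. Since $x_r=ru_r$, both assertions follow.

(ii) By (2), (F1) and (7), we have $\|u_s-u_r\|^{q/2}\le C\|z_s-z_r\|_2$. By (C4), the curve $z$ is locally rectifiable. Hence $u$, and so $x$, has locally finite $q/2$-variation. Each compact piece of such a curve has a reparametrization that is Hölder continuous with exponent $2/q$. This gives the bound on the dimension.

(iii) Disjointly supported nonnegative unit vectors span an isometric copy of $\ell_p$ in $X$, on which $\Psi$ acts coordinatewise. We work in this copy. Let $z$ be a curve from $[1,2]$ into the unit sphere of $\ell_2$ with
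$$\|z_s-z_r\|_2^2\le\frac{s-r}{4C_p}\qquad(r<s).\tag{11}$$
Put $u_r=\Psi^{-1}(z_r)$ and $x_r=ru_r$. By (7), $s\,d(r,s)\le(s-r)/2$, so (C1) holds. By Corollary 3.1, the arc is of type P, and it is of type S if $z$ is Lipschitz. The set $u([1,2])$ is the image of the arc under the map $x\mapsto x/\|x\|$, which is Lipschitz there. So it suffices to bound $\dim u([1,2])$ from below.

Suppose $p\le2$. Let $H:[1,2]\to[0,1]^2$ be Hilbert's space-filling curve, which is Hölder continuous with exponent $1/2$. Let $z_r$ be the Euclidean normalization of $(\gamma H(r),1)\in\mathbb R^3$. For small $\gamma>0$, condition (11) holds. The set $u([1,2])$ contains a nonempty relatively open subset of the unit sphere of $\ell_p^3$, so its dimension is at least $2$. For type S, a radial segment has dimension $1=q/2$.

Suppose $p>2$. Consider
$$z_r=\big(c_0,\ \gamma c_1\cos2r,\ \gamma c_1\sin2r,\ \dots,\ \gamma c_n\cos2^nr,\ \gamma c_n\sin2^nr,\ \dots\big),$$
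where $\gamma>0$ is small and the constant $c_0>0$ makes the norm equal to $1$. For $n\ge1$ we take either $c_n=2^{-n/2}$ or $c_n=2^{-n}/n$. With $\ell=s-r\in(0,1]$,
$$\|z_s-z_r\|_2^2\le\gamma^2\sum_{n\ge1}c_n^2\min\{4,4^n\ell^2\}.$$
The right side is at most $C\gamma^2\ell$ for the first choice and at most $C\gamma^2\ell^2$ for the second. So (11) holds for small $\gamma$, and the second curve is Lipschitz.

Choose $n\ge1$ with $1\le2^n\ell\le2$. By compactness, two points of the Euclidean unit circle at angular distance in $[1,2]$ have images under $\Psi^{-1}$ whose distance in $\ell_p^2$ is bounded below by a positive constant. Applying this to the $n$th pair of coordinates, and using the homogeneity of $\Psi^{-1}$, we obtain
$$\|u_s-u_r\|^p\ge c\,\gamma^2c_n^2 .$$
For the first choice, $c_n^2\ge\ell/2$. For the second, $c_n^2\ge\ell^2/\big(4\log_2^2(2/\ell)\big)$. Hence
$$|s-r|\le C_\beta\|u_s-u_r\|^\beta,$$
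with $\beta=p$ in the first case and with every $\beta\in(0,p/2)$ in the second. Thus $u([1,2])$ is mapped onto $[1,2]$ by a map that is Hölder continuous with exponent $\beta$, so its dimension is at least $\beta$. Together with (i) and (ii), this completes the proof. ■

In particular, for every $p>2$ there is a Lipschitz convex function on $\ell_p$ whose regularization path has dimension $p/2>1$ between two *positive* values of the regularization parameter. By Theorem 4.1(ii), no such behavior is possible in a Hilbert space, which is the setting of the infinite-length examples in Refs. 7 and 8.
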